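# Bayesian Multimodality Non-rigid Registration without Counting Configurations: The Minimax Rate under a Thin-Plate Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Rangarajan related the Bayesian maximum *a posteriori* (MAP) displacement field to the maximizer of the true penalized mutual information, provided that the number of allowed fields is subexponential in the number of pixels $N$. We show that the thin-plate penalty makes this condition unnecessary, and we find the exact worst-case rate. We work in dimension $d=2$ or $3$, with a fixed number of bins, Lipschitz interpolation, and pixels that are independent given the moving image. Every field with finite bending energy and displacements of at most $N$ pixels may compete. With penalty weight $\lambda$ in pixel units, the excess risk of the MAP field is $O((N\lambda)^{-d/8}+\sqrt{\log N/N})$, plus a smoothing bias that vanishes for the plain histogram. Conversely, for large $N$ and $N\lambda\le N^{4/d}/\log^2N$, every estimator has worst-case expected excess risk at least a constant times $\min\{1,(N\lambda)^{-d/8}\}$. Thus the histogram MAP estimator is minimax optimal in this range, and it is uniformly consistent if and only if $N\lambda\to\infty$.

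## 1 Introduction

A non-rigid deformation has about as many degrees of freedom as an image has pixels. When the two images come from different modalities, the relation between their intensities must also be learned from those same pixels. A high similarity score may therefore mean only that the deformation has fitted the noise.

The usual score is the mutual information (MI) [8], [16], computed from an estimated joint distribution. Zhang and Rangarajan [17] used an estimated conditional density as a likelihood, added a thin-plate penalty, and asked whether the resulting MAP field nearly maximizes the *true* penalized MI. Their Theorem 1 bounds the fluctuation of the objective by a multiple of $\sqrt{\log g(N)/N}$, where $g(N)$ is the number of allowed configurations. This gives no information when each pixel may move anywhere. They left open what happens when the configurations are restrained by the penalty alone.

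We answer that question for Lipschitz interpolation, under the independence condition (A1) below. Theorem 1 replaces the count $g(N)$ by the bending energy of the individual field. For fixed $\lambda$, it bounds the excess risk by $O(N^{-1/4})$ in 2D and $O(N^{-3/8})$ in 3D, apart from the smoothing bias. Theorem 2 shows that no estimator does better in the worst case. This is the harder half, because the estimator may choose among all fields, and the bending energy couples distant parts of the image. Proposition 1 treats intensities that are rounded after interpolation, which is not a Lipschitz operation.

Likelihood interpretations of MI are developed in [11], [18] and, recently, in a probabilistic model with a bending energy prior [4]. Apart from [17], the closest statistical guarantees known to us are those of Raman and Varshney [9], [10]. They study exact recovery within a finite family of pixel permutations, which in [9] has polynomial size. Consistency for estimating a template from many warped images is proved in [2]. For convex Lipschitz losses, regularized objectives converge at the faster rate $1/(N\lambda)$ [12]. Our upper bound uses standard tools: chaining [5], Sobolev entropy [3], peeling over the penalty [15] and splitting into independent classes [7]. Our lower bound combines Assouad's method [14] with a discrete version of the energy method for compactly supported solutions [1]. Weighing elastic energy against noise block by block is an idea familiar from [6]. We know of no earlier determination of the rate or of the threshold for this problem.

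## 2 Bayesian and MI-based registration: A relationship without counting

### 2.1 Conditional density estimation

Let $d\in\{2,3\}$, $n\ge2$ and $N=n^d$. The pixels are the points of $S=\{0,\dots,n-1\}^d$, and the image domain is $\Omega=[-\frac12,n-\frac12]^d$. A *configuration* is a field $\mathbf u\in H^2(\Omega;\mathbb R^d)$ with $\|\mathbf u\|_\infty\le N$. All $N^N$ maps of $S$ into itself are realized by configurations. The allowed set $\Lambda$ is any nonempty set of configurations.

The fixed image has binned intensities $B_x\in\{1,\dots,K^{(1)}\}$. The moving image, padded outside its domain, assigns to each $y\in\mathbb R^d$ a probability vector $w(y)$ on $K^{(2)}$ bins. The joint histogram and the true joint distribution are

$$\hat P_{\mathbf u}(a,b)=\frac1N\sum_{x\in S}\mathbf 1\{B_x=a\}\,w_b(x+\mathbf u(x)),\qquad P_{\mathbf u}=\mathbb E\hat P_{\mathbf u}.\tag{1}$$

When the warped pairs are identically distributed, $P_{\mathbf u}$ is the true distribution of [17]. We do not require identical distributions. Our assumptions are the following.

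**(A1)** For any $\mathbf u,\mathbf v\in\Lambda$, the set $S$ splits into at most $\chi$ classes such that, within each class, the vectors $(B_x,\,w(x+\mathbf u(x)),\,w(x+\mathbf v(x)))$ are independent.

**(A2)** Each $w_b$ is Lipschitz with constant $\kappa$.

Suppose that the $B_x$ are independent given the moving image, and that probabilities are conditional on that image. Then (A1) holds with $\chi=1$ for *every* $\Lambda$.

Both images may also be treated as random. Suppose that their pixels fall into independent groups, each with at most one pixel from each image. Suppose also that $w(y)$ reads at most $2^d$ pixels, and that no allowed field reads a moving pixel more than $\mu$ times. Each vector in (A1) then uses at most $1+2^{d+1}$ groups, and each group is used by at most $1+2\mu$ vectors. Greedy coloring gives (A1) with $\chi\le(1+2^{d+1})(1+2\mu)$.

Assumption (A2) holds for partial volume interpolation [8], which interpolates the bin indicators multilinearly. It also holds when bounded intensities are interpolated and then passed through a Lipschitz Parzen window [13].

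As in [17], we smooth the histogram with $\gamma_\sigma(j)=e^{-j^2/2\sigma^2}$:

$$\hat{\Pr}(a,b|\mathbf u)\propto\sum_{a',b'}\gamma_\sigma(a-a')\gamma_\sigma(b-b')\hat P_{\mathbf u}(a',b').$$

The marginal $\hat\Pr(b|\mathbf u)$ is formed in the same way, and $\hat\Pr(a|b,\mathbf u)$ is the ratio of the two. The value $\sigma=0$ means no smoothing.

### 2.2 Bayesian non-rigid registration

Let $\|L\mathbf u\|^2=\int_\Omega|\nabla^2\mathbf u|^2$, and let $H(P)=-\sum_{a,b}P(a,b)\log P(a|b)$ be the conditional entropy. For $\lambda>0$, the empirical and expected risks are

$$E_{\rm MAP}(\mathbf u)=-\sum_{a,b}\hat P_{\mathbf u}(a,b)\log\hat\Pr(a|b,\mathbf u)+\lambda\|L\mathbf u\|^2,\qquad E_{\rm MI}(\mathbf u)=H(P_{\mathbf u})+\lambda\|L\mathbf u\|^2.$$

For weights in $\{0,1\}$, the first is exactly the objective of [17]. The second is the penalty minus the true MI, up to a term independent of $\mathbf u$. Put

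$$\beta=N\lambda,\qquad R(\mathbf u)=E_{\rm MI}(\mathbf u)-\inf_\Lambda E_{\rm MI},\qquad \Delta=\inf_\Lambda E_{\rm MI}-\inf_{\mathbf u\in\Lambda}H(P_{\mathbf u}).$$

Thus the prior is proportional to $\exp(-\beta\|L\mathbf u\|^2)$, and $R$ is the *excess risk*. If $0\in\Lambda$, then $\Delta\le\log K^{(1)}$.

The effect of smoothing is measured by $b_\sigma=2\log\sum_{j\in\mathbb Z}\gamma_\sigma(j)$. We have $b_0=0$, and $b_\sigma<10^{-21}$ for the value $\sigma=0.1$ used in [17].

### 2.3 Convergence of the MAP minimizer over arbitrary sets of configurations

Our concern is the following question.

*How large can $R(\mathbf u_e)$ be, for a minimizer $\mathbf u_e$ of $E_{\rm MAP}$, when only the penalty limits the flexibility of the field?*

In this section, $C$ denotes constants depending only on $d,K^{(1)},K^{(2)},\chi,\kappa$.

**Theorem 1:** *Assume (A1) and (A2). Let $0<\eta<1$ and $r_N=\sqrt{\log(N/\eta)/N}$. With probability at least $1-\eta$, simultaneously for all $\mathbf u\in\Lambda$,*

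$$|E_{\rm MAP}(\mathbf u)-E_{\rm MI}(\mathbf u)|\le C\Big[\Big(\frac{\|L\mathbf u\|^2}{N}\Big)^{d/8}+r_N\Big]+b_\sigma.\tag{2}$$

*On the same event, every minimizer $\mathbf u_e$ of $E_{\rm MAP}$ over $\Lambda$ satisfies*

$$R(\mathbf u_e)\le C\big[(\Delta/\beta)^{d/8}+\beta^{-d/(8-d)}+r_N+b_\sigma\big].\tag{3}$$

*In particular, $R(\mathbf u_e)\le C[\beta^{-d/8}+r_N+b_\sigma]$ if $0\in\Lambda$ and $\beta\ge1$.*

Entropy is not Lipschitz near an empty bin. The following lemma avoids losing a logarithm there, by using the fact that nearly empty bins fluctuate less.

**Lemma 1:** *Assume (A1) and (A2), and let $\mathcal U\subset\Lambda$ and $D\ge1$. Suppose that, for each $0<\varepsilon\le1$, the set $\mathcal U$ has a partition into at most $\exp(D\varepsilon^{-d/2})$ parts of sup-norm diameter at most $\varepsilon$. Then, with probability at least $1-Ce^{-D}$,*

$$\sup_{\mathbf u\in\mathcal U}|H(\hat P_{\mathbf u})-H(P_{\mathbf u})|\le C\sqrt{D/N}.$$

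*If $|\mathcal U|\le e^D$, then (A2) is not needed.*

**Proof:** Put $\delta=\sqrt{D/N}$. We may assume $\delta\le1$. Let $\omega(t)=-t\log t$. Since $H(P)=\sum_{a,b}\omega(P(a,b))-\sum_b\omega(P(b))$, it suffices to treat one joint or marginal entry. Call it $\hat p(\mathbf u)$, let $p(\mathbf u)$ be its mean, and set $Z=\hat p-p$.

Apply the Bernstein and Hoeffding inequalities within each class of (A1). Each of the following bounds fails with probability at most $2\chi e^{-y}$:

$$|Z(\mathbf u)|\le C\Big(\sqrt{\frac{p(\mathbf u)y}{N}}+\frac yN\Big),\qquad |Z(\mathbf u)-Z(\mathbf v)|\le C\|\mathbf u-\mathbf v\|_\infty\sqrt{\frac yN}.\tag{4}$$

Let $j_*$ be the largest integer with $4^{-j_*}\ge\delta$. For $0\le j\le j_*$, set $\mathcal U_j=\{\mathbf u\in\mathcal U:p(\mathbf u)\le4^{-j}\}$. For each $k\ge j$, choose one point of $\mathcal U_j$ in every part at scale $2^{-k}$ that meets $\mathcal U_j$. Write $\mathbf u_k$ for the point representing $\mathbf u$.

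Use the first bound in (4) on all points $\mathbf u_j$, with $y=2D2^{jd/2}$. Use the second on all pairs $(\mathbf u_k,\mathbf u_{k+1})$, with $y=3D2^{(k+1)d/2}$. Summed over points, pairs, $k$ and $j$, the failure probabilities total at most $Ce^{-D}$. By (A2), $Z(\mathbf u_k)\to Z(\mathbf u)$. Since $d\le3$ and $\delta\le4^{-j}$, we obtain

$$\sup_{\mathcal U_j}|Z|\le C\Big(\delta2^{-j+jd/4}+\delta^22^{jd/2}+\delta\sum_{k\ge j}2^{-k+kd/4}\Big)\le C\delta2^{-j/4}.$$

Concavity gives $|\omega(t)-\omega(p)|\le\max\{1,\log(1/p)\}\,|t-p|$ on $[0,1]$. So, for $j<j_*$, the error in $\omega$ on $\mathcal U_j\setminus\mathcal U_{j+1}$ is at most $C(j+1)2^{-j/4}\delta\le C\delta$. On $\mathcal U_{j_*}$ we have $|Z|\le C\delta^{9/8}$. As $\omega$ is Hölder with exponent $8/9$, the error is again at most $C\delta$.

If $|\mathcal U|\le e^D$, take the parts to be single points. Only the first bound in (4) is then used. ∎

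We use the Poincaré–Sobolev inequality in the following form. On a cube $U$ of side $s$, every $u\in H^2(U)$ can be written as $f+\tilde u$, where $f$ is affine and

$$\|\tilde u\|_\infty+s^{1/2}[\tilde u]_{1/2}+s^{1-d/2}\|\nabla\tilde u\|_{L^2(U)}\le Cs^{2-d/2}\|\nabla^2u\|_{L^2(U)}.\tag{5}$$

Here $[\cdot]_{1/2}$ is the Hölder seminorm of exponent $1/2$. We also use the theorem of Birman and Solomjak [3]: for $d\le3$ and $\varepsilon>0$, the unit ball of $H^2([0,1]^d)$ is covered by $\exp(C\varepsilon^{-d/2})$ sup-norm balls of radius $\varepsilon$.

**Proof of Theorem 1:** The likelihood term of $E_{\rm MAP}$, minus $H(\hat P_{\mathbf u})$, is a difference of two Kullback–Leibler divergences. The first compares the joint histogram with its smoothed version, and the second does the same for the marginal. In both cases the smoothed distribution is pointwise at least $e^{-b_\sigma}$ times the histogram. Both divergences therefore lie in $[0,b_\sigma]$, and it remains to bound $|H(\hat P_{\mathbf u})-H(P_{\mathbf u})|$.

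Put $A(\mathbf u)=n^{2-d/2}\|L\mathbf u\|$, so that $A(\mathbf u)^{d/2}=N(\|L\mathbf u\|^2/N)^{d/4}$. Consider the fields with $A(\mathbf u)\le A$. By (5), their non-affine parts, rescaled to the unit cube, lie in an $H^2$ ball of radius $CA$. Their affine parts lie in a space of dimension $d(d+1)$ and are bounded by $N+CA$. For $\varepsilon\le1$, the logarithm of the covering number of this set is thus at most

$$C(A/\varepsilon)^{d/2}+C\log\big(2+(N+A)/\varepsilon\big)\le C(A^{d/2}+\log N)\,\varepsilon^{-d/2}.$$

For $k=0,1,\dots$, apply Lemma 1 to $\{\mathbf u\in\Lambda:A(\mathbf u)^{d/2}\le2^k\log(N/\eta)\}$ with $D=C2^k\log(N/\eta)$. For large $C$, the failure probabilities sum to at most $\eta$. Taking the least admissible $k$ for each $\mathbf u$ gives (2).

Every $\mathbf u\in\Lambda$ satisfies $\lambda\|L\mathbf u\|^2\le\Delta+R(\mathbf u)$. Apply (2) to $\mathbf u_e$ and to a minimizing sequence for $E_{\rm MI}$. This gives

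$$R(\mathbf u_e)\le C\Big[\Big(\frac{\Delta+R(\mathbf u_e)}{\beta}\Big)^{d/8}+r_N\Big]+2b_\sigma.$$

Young's inequality gives $C(R/\beta)^{d/8}\le R/2+C'\beta^{-d/(8-d)}$, and (3) follows. ∎

The counting bound of [17] is a special case of this argument. If $|\Lambda|=g(N)$, then under (A1) alone, Lemma 1 bounds the left side of (2) by $C\sqrt{\log(2g(N)/\eta)/N}+b_\sigma$. The constant does not grow as $\sigma\to0$. We need not assume that the density estimator converges, and its dependence on the sample is accounted for.

Theorem 1 also bears on the unpenalized MI. Let $d=2$ and $\sigma=0$, and suppose that the true MI is maximized over $\Lambda$ by a field of bending energy $O(1)$. Then $\Delta=O(\lambda)$, and the true MI of $\mathbf u_e$ is within $\Delta+R(\mathbf u_e)$ of its maximum. For $\lambda=N^{-1/4}$, this gap is $O(N^{-1/4})$ with probability at least $1-1/N$.

### 2.4 Rounding after interpolation

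Let $I(y)$ be the multilinear interpolant of moving intensities in $[0,1]$. Suppose now that $w_b(y)$ is the indicator that $I(y)$ lies in the $b$th of $K^{(2)}$ fixed intervals. Then (A2) fails, but noise in the moving image can take its place.

**Proposition 1:** *Suppose that (A1) holds with $I$ in place of $w$, and that each $I(y)$ has a density bounded by $\kappa$. Then (2) holds with the bracket replaced by its square root. Consequently, $R(\mathbf u_e)\to0$ in probability if $0\in\Lambda$, $\beta\to\infty$ and $\sigma\to0$.*

**Proof:** Take $\mathcal U,D,\delta$ as in Lemma 1, and put $\varepsilon=\delta^{4/(4+d)}$. Choose a point $\mathbf v$ in each part at scale $\varepsilon$. A field in the same part can change the bin of $x$ only if $I(x+\mathbf v(x))$ is within $C\varepsilon$ of a bin edge. The expected fraction of such pixels is at most $C\varepsilon$.

By Hoeffding's inequality and a union bound, with probability at least $1-Ce^{-D}$, these fractions and all entries of the $\hat P_{\mathbf v}$ are within $C\delta\varepsilon^{-d/4}=C\varepsilon$ of their means. Hence $|\hat P_{\mathbf u}-P_{\mathbf u}|\le C\varepsilon$ on $\mathcal U$, and the entropy error is at most $C\varepsilon^{8/9}\le C\delta^{1/2}$. The rest of the proof of (2) is unchanged.

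For the last claim, comparison with the zero field shows that the penalty is at most $\log K^{(1)}+2b_\sigma$, both at $\mathbf u_e$ and along a suitable minimizing sequence for $E_{\rm MI}$. For these fields, $\|L\mathbf u\|^2/N=O(1/\beta)$. ∎

Some condition of this kind is needed. Let the moving image have columns alternately $0$ and $1$, with two bins split at $1/2$, and let $\sigma=0$. Let the fixed image be a copy in which pixels are flipped independently with probability $1/4$.

Consider the horizontal displacement $\frac12+tf(x)$, where $f$ is smooth and equals $\pm1$ at each pixel. For a suitable choice of signs, it reproduces the fixed image exactly for all small $t>0$. So $E_{\rm MAP}$ tends to its infimum $0$ as $t\to0$, whatever the value of $\lambda$. Yet, as $N\to\infty$, the true conditional entropy of these fields tends to the binary entropy of $3/8$. That of the zero field tends to the smaller binary entropy of $1/4$.

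## 3 Lower bounds on synthetic images

We now label the bins $0$ and $1$. Write $x\equiv j$ to mean $x_1\equiv j\pmod 4$. The *striped image* equals $1$ at the points $x\equiv0$ of $\mathbb Z^d$ and $0$ elsewhere. With partial volume interpolation, the weight of bin $1$ at $y$ is $w(y_1)$, where from now on

$$w(t)=(1-\langle t\rangle)_+,\qquad\langle t\rangle=\operatorname{dist}(t,4\mathbb Z).$$

The fixed image has independent pixels with $p_x=\Pr(B_x=1)$. Thus (A1) and (A2) hold with $\chi=\kappa=1$.

**Theorem 2:** *There are $c>0$, $C_0\ge1$ and $N_0$, depending only on $d$, with the following property. Let $N\ge N_0$ and $0<\beta\le n^4/\log^2N$, and let $\Lambda$ contain every configuration with $\|\mathbf u\|_\infty\le C_0$. Let the moving image be the striped image, with partial volume interpolation. For every estimator $\hat{\mathbf u}$ with values in $\Lambda$, possibly randomized, there are $p_x\in[\frac14,\frac34]$ such that*

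$$\mathbb ER(\hat{\mathbf u})\ge c\min\{1,\beta^{-d/8}\}.$$

The proof occupies Sections 3.1–3.3. Only the first component $u$ of a field affects the histogram. Deleting the other components cannot increase the penalty, and our comparison fields have no others. We therefore work with scalar $u$ and put $\varphi(x)=x_1+u(x)$.

We choose a large constant $M$, then a small constant $\nu$, and then large $\beta_0$ and $N_0$. The constants $c,C$ in Sections 3.1 and 3.2 do not depend on these choices.

### 3.1 The fixed images

A *block* is a cube $Q=z+[-4\ell,4\ell]^d\subset\Omega$, where $z\in4\mathbb Z^d$ and $\ell$ is an integer. Inside a block we take $z$ as the origin and write $|x|$ for the maximum norm. The block consists of a *core* $|x|\le\ell$, a *gap* $\ell<|x|<2\ell$ and a *frame* $2\ell\le|x|\le4\ell$.

Set $h_x=1$ on core pixels with $x\equiv3$, set $h_x=-1$ on core pixels with $x\equiv1$, and set $h_x=0$ otherwise. Fix a smooth function $\psi$ with values in $[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$.

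For $\beta\ge\beta_0$, take

$$\ell=\lceil(M\beta)^{1/4}\rceil,\qquad\varepsilon=c_1\ell^{-d/2},$$

where $c_1$ is a small constant. Then $M\le\ell^4/\beta\le16M$, and $\varepsilon\le1/M$ when $\beta_0$ is large. The upper bound on $\beta$ gives $\ell=o(n)$. So we can place $T$ disjoint blocks that contain at most $\nu N$ pixels in total and satisfy $T\ell^d\ge c\nu N$. For $\theta\in\{\pm1\}^T$, define $p_x$ as follows.

| Location | $p_x$ |
|---|---|
| frames, and outside the blocks | $3/4$ if $x\equiv0$, otherwise $1/4$ |
| gaps | $1/2$ |
| core of block $k$ | $1/4$ if $x_1$ is even, otherwise $1/2+\varepsilon\theta_kh_x$ |

Each frame favors no displacement. Each core favors a shift of one pixel in either direction, and $\theta_k$ makes one direction slightly better.

We next linearize the entropy. For $q=(q_0,q_1)\in(0,1)^2$, let $F_q(u)$ be $E_{\rm MI}(u)$ with $P_u(\cdot|b)$ replaced, inside the logarithm, by the Bernoulli law with parameter $q_b$. By Gibbs' inequality, $F_q(u)\ge E_{\rm MI}(u)$. Equality holds at $q=q(u)$, where $q_b(u)=P_u(1|b)$. Up to a term independent of $u$,

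$$NF_q(u)=\beta\int_\Omega|\nabla^2u|^2+\sum_x\alpha(\pi-p_x)\,w(\varphi(x)),\tag{6}$$

where

$$\alpha=\log\frac{q_1(1-q_0)}{q_0(1-q_1)},\qquad\alpha\pi=\log\frac{1-q_0}{1-q_1}.$$

Call $q$ *good* if $2\le\alpha\le3$ and $|\pi-\frac12|\le1/M$. All $q$ in a neighborhood of $(\frac14,\frac34)$ are good.

**Lemma 2:** *Given $M$, the following holds for small enough $\nu$ and large enough $\beta_0,N_0$. If $E_{\rm MI}(u)\le E_{\rm MI}(0)+\nu$, then $q(u)$ is defined and good.*

**Proof:** Otherwise there is a sequence of counterexamples with $\nu\to0$ and $\beta,N\to\infty$. Draw a pixel $x$ uniformly and put $Y=\mathbf 1\{x\equiv0\}$. Given $x$, draw independent Bernoulli variables $a$ and $b$ with parameters $p_x$ and $w(\varphi(x))$. Then $(a,b)$ has law $P_u$, and $E_{\rm MI}(0)=H(a|Y)$.

Pass to a subsequence along which the law of $(a,b,Y)$ converges. In the limit, $\Pr(Y=1)=\frac14$ and $\Pr(a=1|Y,b)=\frac14+\frac12Y$. Moreover,

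$$H(a|b)\le H(a|Y)=H(a|Y,b).$$

So $a$ and $Y$ are independent given $b$, which forces $Y$ to be a function of $b$. Thus either $b=Y$ almost surely or $b=1-Y$ almost surely.

Suppose that $b=1-Y$. Then the mean of $\langle\varphi\rangle$ over the pixels $x\equiv2,3$ tends to zero. The penalty is bounded, so $N^{-1}\int|\nabla^2u|^2\le C/\beta\to0$. By (5) on cubes of side $3$, the second differences $\varphi(x)-2\varphi(x-e_1)+\varphi(x-2e_1)$ tend to zero in mean square. Hence the mean of $\langle\varphi\rangle$ over $x\equiv0$ also tends to zero. This contradicts $b=0$ on $\{Y=1\}$.

Therefore $b=Y$ and $q(u)\to(\frac14,\frac34)$, a contradiction. ∎

### 3.2 A single block

Fix a good $q$. For $u\in H^2(Q)$ and $t\in\{-1,0,1\}$, let $J_t(u)$ be the part of (6) belonging to the block $Q$ when $\theta_k=t$. No boundary condition is imposed. We have

$$J_t=J_0-t\alpha\varepsilon G,\qquad G(u)=\sum_{x\in Q}h_xw(\varphi(x)).\tag{7}$$

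The second part of the next lemma says that clamping a block costs almost nothing. This is what separates the blocks from one another.

**Lemma 3:** *For large enough $M$, and then large enough $\beta_0$, the following hold for each $t$.*

*(i) $J_t$ has a minimizer $u$ with $|u|\le C_0$ on $Q$, $|u|\le\frac14$ on the frame, and $|G(u)|\ge c\ell^d$.*

*(ii) There is $v\in H^2(Q)$ with $|v|\le C_0$, vanishing for $|x|\ge3\ell$, such that $J_t(v)\le\min J_t+1$.*

**Proof:** *Step 1: an energy bound.* The functional $J_t$ is invariant under $\varphi\mapsto\pm\varphi+f$, where $f$ is affine with coefficients in $4\mathbb Z$. By these symmetries and (5), a minimizing sequence can be taken bounded in $H^2(Q)$. Weak lower semicontinuity and the compact embedding into $C(Q)$ give a minimizer $u$.

On frame pixels with $x\equiv0$, define the mismatch $D_x=\alpha|\pi-p_x|\,(1-w(\varphi(x)))$. On the other frame pixels and on core pixels with $x_1$ even, define $D_x=\alpha|\pi-p_x|\,w(\varphi(x))$. For $M\ge8$, these coefficients lie in $[\frac14,\frac98]$. Every remaining pixel of $Q$ has a coefficient of size at most $6/M$ in (6).

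Up to a constant, $J_t$ therefore equals $\beta\int_Q|\nabla^2u|^2+\sum D_x+O(\ell^d/M)$. The field $\psi(x/\ell)$ has no mismatch, and its bending term is at most $C\beta\ell^{d-4}$. Comparison with this field gives

$$\beta\int_Q|\nabla^2u|^2+\sum D_x\le C\ell^d/M.\tag{8}$$

In particular, $\int_Q|\nabla^2u|^2\le C\ell^{d-4}$. By (5), $u$ is an affine function plus a remainder $\tilde u$ satisfying

$$|\tilde u|\le C,\qquad|\tilde u(x)-\tilde u(y)|\le C(|x-y|/\ell)^{1/2}.\tag{9}$$

*Step 2: the affine part.* Let $\xi>0$ be small, and let $U$ be a cube of side $\xi^2\ell\ge16$ in the frame. By (9), $\varphi$ is within $C\xi$ of an affine function $f$ on $U$. For $M$ large in terms of $\xi$, (8) shows that the mean of $D_x$ on $U$ is at most $\xi$. So the mean of $\langle f\rangle$ over the pixels $x\equiv0$ of $U$ is at most $C\xi$.

These pixels form a rectangular lattice box. Fix an axis, with $m$ lattice points along it. Let $\tau\in[-2,2]$ be the increment of $f$ per lattice step, reduced modulo $4$. Averaging the triangle inequality over pairs of points $k$ steps apart gives $\langle k\tau\rangle\le C\xi$ for $1\le k\le m/2$. When $C\xi<1$, induction on $k$ gives $|k\tau|\le C\xi$ in the same range.

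It follows that $\varphi$ is within $C\xi$ on $U$ of a function $k_0+\sum_ik_ix_i$, where $k_1\in\mathbb Z$ and the other coefficients are in $4\mathbb Z$. If $k_1$ were even, every pixel $x\equiv2$ of $U$ would have $w(\varphi(x))\ge1-C\xi$. For small $\xi$, this contradicts the bound on the mean of $D_x$. So $k_1\equiv\pm1\pmod4$, and after applying a symmetry we have $|u|\le1$ on $U$.

Now fix $\xi$. The affine part of $u$ is bounded by $C$ on $U$, so its gradient is at most $C/\ell$. Hence (9) holds for $u$ itself, with constants independent of $M$.

*Step 3: proof of (i).* Suppose that $\langle u\rangle>\frac14$ somewhere in the frame. By (9), $\langle u\rangle>\frac18$ on a cube of side $c\ell$ in the frame. Then $\sum D_x\ge c\ell^d$, which contradicts (8) for large $M$.

Similarly, suppose that at some point of the core, $u$ is farther than $\frac14$ from every odd integer. Then $u$ is within $\frac78$ of one even integer on a cube of side $c\ell$ in the core. One even residue class has $w(\varphi)\ge\frac18$ there, which gives the same contradiction.

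The frame and the core are connected. So on the frame $u$ is within $\frac14$ of a single multiple of $4$, which we subtract. On the core it is within $\frac14$ of a single odd integer. One odd residue class of the core then has $w(\varphi)\ge\frac34$, and the other has $w(\varphi)=0$. This proves (i).

*Step 4: decay in the frame.* For $\rho\ge2\ell$, define

$$e(\rho)=\beta\int_{\rho<|x|\le4\ell}|\nabla^2u|^2+\sum_{\rho<|x|\le4\ell}D_x.$$

On the frame, $D_x$ equals its coefficient times $|u|$, $u_-$, $0$ or $u_+$, according as $x\equiv0,1,2$ or $3$. So it does not increase when $u$ is multiplied by a number in $[0,1]$.

Let $s\ge16$ and $\rho+s\le3\ell$, and suppose that

$$e(\rho)\le s^{d+4}/\beta.\tag{10}$$

Take a smooth cutoff $\zeta$ with values in $[0,1]$, equal to $1$ for $|x|\le\rho$ and to $0$ for $|x|\ge\rho+s$, with $|\nabla^j\zeta|\le Cs^{-j}$ for $j=1,2$. Cover the shell $\rho<|x|<\rho+s$, up to a null set and with bounded overlap, by open cubes $U$ of side $s$ contained in it. Put

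$$m_U=s^{-d}\sum_{x\in U,\ x\equiv0}|u(x)|,\qquad\delta=e(\rho)-e(\rho+s).$$

Then $\sum_Um_U\le Cs^{-d}\delta$.

The pixels $x\equiv0$ of $U$ form a lattice box that spans at least half of each side. The supremum on $U$ of the absolute value of an affine function is therefore at most $C$ times its mean over these pixels. Applying this to the affine part in (5) gives

$$\int_U|\nabla^2(\zeta u)|^2\le C\int_U\big(|\nabla^2u|^2+s^{-2}|\nabla u|^2+s^{-4}u^2\big)\le C\int_U|\nabla^2u|^2+Cs^{d-4}m_U^2.$$

Sum over $U$ and multiply by $\beta$. The bending term of $\zeta u$ on the shell is at most $C(\delta+\beta s^{-d-4}\delta^2)$, and by (10) this is at most $C_1\delta$. Beyond the shell, the cutoff removes all the energy. By minimality,

$$0\le J_t(\zeta u)-J_t(u)\le C_1\delta-e(\rho+s).\tag{11}$$

Hence $e(\rho+s)\le\vartheta^{d+4}e(\rho)$, where $\vartheta=(C_1/(1+C_1))^{1/(d+4)}<1$. Thus (10) passes from $(\rho,s)$ to $(\rho+s,\vartheta s)$.

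Start from $\rho=2\ell$ and $s=(1-\vartheta)\ell$, so that the successive widths sum to at most $\ell$. Condition (10) holds initially for large $M$. Indeed, its left side is at most $C\ell^d/M$, and its right side is at least $(1-\vartheta)^{d+4}M\ell^d$.

Iterate up to the last width $s\ge16$, which satisfies $s<16/\vartheta$. At that stage, (10) and (11) give $J_t(\zeta u)-J_t(u)\le C/\beta\le1$. Take $v=\zeta u$. ∎

### 3.3 Combining the blocks

**Proof of Theorem 2:** Let $\theta$ be uniform on $\{\pm1\}^T$. It suffices to bound the risk averaged over $\theta$.

*Case 1: $\beta\ge\beta_0$.* Fix a good $q$. The reflection $u(x)\mapsto-u(-x_1,x_2,\dots,x_d)$ preserves $J_0$ and changes the sign of $G$. By (7) and Lemma 3(i), we get $\min J_t\le\min J_0-c\varepsilon\ell^d$ for $t=\pm1$. If $tG(u)\le0$, then $J_t(u)\ge\min J_0$. So every $u\in H^2(Q)$ satisfies

$$J_t(u)\ge\min J_t+c\varepsilon\ell^d\,\mathbf 1\{tG(u)\le0\}.\tag{12}$$

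Now let $u$ be any field on $\Omega$. Write $G_k$ for the statistic $G$ on block $k$, and note that it depends on neither $q$ nor $\theta$. Let $W(u)$ count the blocks with $\theta_kG_k(u)\le0$.

Suppose first that $q=q(u)$ is good. Place the field of Lemma 3(ii), with $t=\theta_k$, in each block, and extend by zero. This gives an allowed field $v$. Outside the blocks, zero displacement minimizes every term of (6) separately. Since $E_{\rm MI}(u)=F_q(u)$ and $E_{\rm MI}(v)\le F_q(v)$, inequality (12) gives

$$NR(u)\ge N\big(F_q(u)-F_q(v)\big)\ge c\varepsilon\ell^dW(u)-T.\tag{13}$$

If $q(u)$ is undefined or not good, then $R(u)\ge\nu$ by Lemma 2. The outer inequality in (13) still holds, because $c\varepsilon\ell^dT\le\nu N$.

Flipping one sign $\theta_k$ changes the law of the data by a Kullback–Leibler divergence of at most $C\varepsilon^2\ell^d=Cc_1^2$. Choose $c_1$ to make this at most $\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. So any guess of $\theta_k$ is wrong with probability at least $\frac14$, and $\mathbb EW(\hat u)\ge T/4$. For large $\beta_0$, we conclude that

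$$\mathbb ER(\hat{\mathbf u})\ge\frac TN(c\ell^{d/2}-1)\ge c'\nu\ell^{-d/2}\ge c''\beta^{-d/8}.$$

*Case 2: $\beta<\beta_0$.* Take $\ell$ to be a large constant, and pack $T\ge cN/\ell^d$ disjoint blocks. For $m\in[-1,1]^T$, put $p_x=\frac12+\frac14m_kh_x$ in block $k$, and $p_x=\frac12$ elsewhere. Let $MI(m,\mathbf u)$ be the true MI for these probabilities, and set

$$V(m)=\sup_{\mathbf u\in\Lambda}\big[MI(m,\mathbf u)-\lambda\|L\mathbf u\|^2\big].$$

For fixed $\mathbf u$, the law of $b$ does not depend on $m$, and the law of $a$ given $b$ is affine in $m$. Mutual information is convex in this conditional law, so $V$ is convex. Also $V(0)=0$.

Consider the field equal to $\theta_k\psi(x/\ell)$ in block $k$ and to zero elsewhere. For $m=\theta$, it gives $a$ and $b$ the covariance $N^{-1}\sum_x(p_x-\frac12)w(\varphi(x))\ge c$. By Pinsker's inequality, its MI is at least some $c_2>0$ independent of $\ell$. Its penalty is at most $C\beta_0\ell^{-4}$. Fix $\ell$ so large that $V(\theta)\ge c_2/2$ for all $\theta$.

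Now let $m_k$ be the posterior mean of $\theta_k$. The $m_k$ are independent and centered. Each core has a bounded likelihood ratio, so $|m_k|\le\bar m$ for a constant $\bar m<1$. A centered variable in $[-1,1]$ is a conditional expectation of a uniform sign. Convexity therefore gives

$$\mathbb EV(m)\le\bar m\,\mathbb EV(m/\bar m)\le\bar m\,\mathbb EV(\theta).$$

Given the data and the estimator's randomness, the signs $\theta_k$ are independent. Each entry of $P_{\hat{\mathbf u}}$ is affine in them, with coefficients $O(\ell^d/N)$. Its conditional mean is its value at $m$, and its conditional variance is $O(\ell^d/N)$. Since MI is uniformly continuous, $\mathbb E\,MI(\theta,\hat{\mathbf u})\le\mathbb E\,MI(m,\hat{\mathbf u})+o(1)$, uniformly over estimators. Hence

$$\mathbb ER(\hat{\mathbf u})\ge\mathbb EV(\theta)-\mathbb EV(m)-o(1)\ge(1-\bar m)c_2/2-o(1).$$

This is bounded below by a positive constant for $N\ge N_0$. ∎

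**Corollary 1:** *Let $\Lambda$ be the set of all configurations, let $\sigma=0$, and fix $K^{(1)},K^{(2)}\ge2$ and $\chi,\kappa\ge1$. Take suprema over all image models satisfying (A1) and (A2). For $N\ge N_0$ and $0<N\lambda\le n^4/\log^2N$,*

$$\inf_{\hat{\mathbf u}}\,\sup\,\mathbb ER(\hat{\mathbf u})\ \asymp\ \sup\,\mathbb ER(\mathbf u_e)\ \asymp\ \min\{1,(N\lambda)^{-d/8}\}.$$

*For an arbitrary sequence $\lambda_N>0$, we have $\sup\mathbb ER(\mathbf u_e)\to0$ if and only if $N\lambda_N\to\infty$.*

**Proof:** A minimizer $\mathbf u_e$ exists by (5) and compactness. Comparison with the zero field shows that $R(\mathbf u_e)\le2\log K^{(1)}$ always. Theorem 1 with $\eta=1/N$ gives convergence when $\beta\to\infty$. It also gives the upper bound, since $r_N\le C\beta^{-d/8}$ in the stated range. Theorem 2, with any extra bins left empty, gives the lower bound. It also rules out convergence when $\beta$ is bounded along a subsequence. ∎

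## 4 Conclusion

Under (A1) and (A2), we have obtained i) a uniform comparison of the MAP objective with the true penalized mutual information that needs no bound on the number of configurations, ii) the minimax excess risk $\min\{1,(N\lambda)^{-d/8}\}$ for $N\lambda\le n^4/\log^2N$, attained by the histogram MAP estimator, and iii) the necessary and sufficient condition $N\lambda\to\infty$ for its uniform consistency.

The threshold has a Bayesian reading. A thin-plate prior of fixed strength corresponds to $\lambda$ of order $1/N$, and just fails the condition. A fixed $\lambda$, as in the experiments of [17], satisfies it.

Our results concern the value of the objective at a global minimizer, and they do not bound the distance to a true deformation. The lower bound is a worst case, and (3) improves on it when $\Delta$ is small. For rounding after interpolation, we have proved consistency under a noise condition, but we have not determined the exact rate.
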